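# Coefficient Size and the Strength of Edge-Concave Cutting Planes for Bilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver GloMIQO 2 derives its dynamic edge-concave cuts from expressions with coefficients $\pm1$ on products already present in the model. We determine how much this restriction can cost for bilinear functions of $n$ variables on a cube, when all such cuts in all dimensions are imposed together. Strength is measured by the largest gap of the relaxation divided by the largest gap of the convex hull. Up to a factor 4, this is the ratio of their volumes. The worst-case ratio is $\Theta(n^{1/4})$. If zero coefficients are also permitted, it lies between $\Omega(n^{1/9})$ and $O(n^{1/6})$. For integer coefficients of magnitude at most $M$, there is a threshold at exponent $1/2$: for fixed $\varepsilon>0$, the worst-case ratio grows polynomially when $M\le n^{1/2-\varepsilon}$ and is bounded when $M\ge n^{1/2+\varepsilon}$. In contrast, once every missing product receives an auxiliary variable, coefficients $\pm1$ achieve ratio $O(\sqrt{\log n})$.

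**Keywords:** bilinear functions, convex envelopes, cutting planes, global optimisation

**AMS Subject Classification:** 90C26, 90C20, 90C57

## 1. Introduction and Problem Definition

Misener, Smadbeck and Floudas [16] tighten the McCormick relaxation [13] with facets of convex envelopes. Their dynamic edge-concave cuts ignore the coefficients of the model. The solver selects a few variables, collects the products among them that occur in the model, assigns each product a sign, and convexifies the result [16, Section 4.4]. The dimension limit and the rule for choosing signs could both be relaxed with more computation. We study the loss that would remain.

Let $G=(V,E)$ be the graph of available products, with $n=|V|$ and $E\neq\emptyset$. For $A,W\in\mathbb R^E$, write

$$f_A(x)=\sum_{ij\in E}A_{ij}x_ix_j,\qquad \langle A,W\rangle=\sum_{ij\in E}A_{ij}W_{ij}.$$

We work on $[-1,1]^V$; any other cube is equivalent after a translation and a common rescaling. Let $\operatorname{vex}$ denote the convex envelope on this cube. The *closure* of a class $\mathcal S\subseteq\mathbb R^E$ is

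$$R(G,\mathcal S)=\{(x,W)\in[-1,1]^V\times\mathbb R^E:\ \langle S,W\rangle\ge\operatorname{vex}f_S(x)\ \ \forall S\in\mathcal S\}.\tag{1}$$

Only the coefficients of the products are restricted. We consider three classes:

- The *sign class* $\mathcal S_\pm$ consists of the vectors that equal $\pm1$ on every edge inside some $U\subseteq V$ and vanish elsewhere.
- The *integer class* $\mathcal S_M$, for an integer $M\ge1$, consists of the integer vectors with all $|S_{ij}|\le M$.
- The class $\mathcal S_\infty=\mathbb R^E$ gives the convex hull.

Each closure satisfies the McCormick inequalities. For a bilinear model on the cube, the sign closure satisfies every dynamic edge-concave cut of [16].

Let $\operatorname{gap}_{\mathcal S}(A,x)$ be the length of the interval $\{\langle A,W\rangle:(x,W)\in R(G,\mathcal S)\}$, and define

$$\rho(G,\mathcal S)=\sup_{A\ne0}\frac{\max_x\operatorname{gap}_{\mathcal S}(A,x)}{\max_x\operatorname{gap}_{\mathcal S_\infty}(A,x)}.\tag{2}$$

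Write $\rho_\pm(n)$ and $\rho_M(n)$ for the largest values of (2), for the respective classes, over graphs with at most $n$ vertices.

We address three questions.

1. *How much is lost by retaining only signs?* Theorem 4.1.1 gives $\rho_\pm(n)=\Theta(n^{1/4})$.
2. *How large must integer coefficients be for the loss to stay bounded?* Theorems 4.2.1 and 4.3.3 show that $n^{1/2+\varepsilon}$ suffices and $n^{1/2-\varepsilon}$ does not.
3. *Can additional product variables replace large coefficients?* Theorem 4.4.3 shows that they can, up to a factor $O(\sqrt{\log n})$.

Section 2 reviews related work. Section 3 converts (2) into a question about norms, Section 4 treats the cut classes, and Section 5 concludes.

## 2. Literature Review

Envelopes of multilinear and edge-concave functions were studied by Rikun [19] and Meyer and Floudas [15]. Bao et al. [4] separate their facets by linear programming. At the centre of the cube, the inequalities in (1) are, after an affine change of variables, valid inequalities for the cut polytope [9].

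The closest work is that of Luedtke et al. [12] and Boland et al. [5], who compare the McCormick gap with the convex hull gap. Boland et al. prove that the worst ratio is $\Theta(\sqrt n)$, with the lower bound attained at the centre. Their result therefore also holds for measure (2). Dey et al. [8] study closures of sparse cuts, and Avis and Umemoto [2] study max-cut relaxations by $k$-gonal inequalities. The semidefinite relaxation has bounded ratio in measure (2), by Grothendieck's inequality [1]. Our setting differs as follows:

- The size of the coefficients is restricted, while the number of cuts and the number of variables in a cut are not.
- Our lower bounds consequently apply to every separation strategy that stays within the class.
- Our lower bounds carry over to the pointwise ratio of [5, 12]. Our upper bounds concern largest gaps and volumes, and are not claimed pointwise.

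We know of no earlier analysis of the ratio (2) for these closures.

Several ingredients come from elsewhere. Incidence matrices without four-cycles are known to have large factorisation norm; see Balla et al. [3]. The orthonormal bases in Theorem 4.3.2 are of the kind studied by Calderbank et al. [6]. Step 1 of Theorem 4.3.3 adapts Méla's use of linear combinations of Riesz products [14], which Cheung et al. [7] present for the Hamming ball of radius one. Lemma 4.4.1 uses the arcsine expansion as in Nesterov [17], and is close to the relation between surplus and energy of Räty and Tomon [18]. The halving argument in Section 4.4 resembles the partial vector colourings of Jiang and Reis [10].

## 3. The Gap Ratio as a Comparison of Norms

We identify $A\in\mathbb R^E$ with a symmetric matrix that vanishes on the diagonal and on non-edges. Its $i$th row is $A_i$, and $A[U]$ retains only the edges inside $U$. The symbol $|\cdot|_p$ denotes the $\ell_p$ norm of a row or of a vector in $\mathbb R^E$. Define a norm and its dual by

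$$\|A\|=\max_{x\in[-1,1]^V}|f_A(x)|,\qquad \|Y\|^\circ=\max_{\|A\|\le1}\langle A,Y\rangle .$$

The extrema of $f_A$ are attained at sign vectors. Since $f_S$ is even, $\operatorname{vex}f_S(0)=\min f_S$. Each class is closed under negation, so the slice of (1) at $x=0$ is

$$T(\mathcal S)=\{Y:\ \min f_S\le\langle S,Y\rangle\le\max f_S\ \ \forall S\in\mathcal S\}.$$

In particular, $|Y|_\infty\le1$ on $T(\mathcal S)$. This slice controls both gaps and volumes.

**Lemma 3.1:** *For each of the three classes, $\operatorname{gap}_{\mathcal S}(A,\cdot)$ is largest at $0$, and its mean over the cube is at least $\frac14\operatorname{gap}_{\mathcal S}(A,0)$. Hence, for each $A$, the quotient in (2) is within a factor 4 of the volume ratio between the relaxation of the graph of $f_A$ and its convex hull.*

*Proof.* The closure is convex and invariant under $x\mapsto-x$. The gap is therefore concave and even, which proves the first claim.

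Let $Y\in T(\mathcal S)$, and let $z\in\{0,\pm1\}^V$ have zero set $U$. Averaging $f_S$ over $z\pm s$, with $s$ supported on $U$, gives $\operatorname{vex}f_S(z)\le f_S(z)+\min f_{S[U]}$. Because $S\in\mathcal S$ implies $S[U]\in\mathcal S$, the point $(z,(z_iz_j)+Y[U])$ lies in the closure.

Given $x$, independently set $z_i=\operatorname{sign}x_i$ with probability $|x_i|$, and $z_i=0$ otherwise. Taking expectations shows that the closure contains $(x,W)$, where

$$W_{ij}=x_ix_j+(1-|x_i|)(1-|x_j|)Y_{ij}.$$

Apply this to a maximiser and a minimiser of $\langle A,\cdot\rangle$ on $T(\mathcal S)$. The factor $(1-|x_i|)(1-|x_j|)$ has mean $1/4$. $\square$

We use two classical inequalities without proof.

**Theorem 3.2 [20, 11]:**

(a) *(Khintchine) For independent uniform signs $\epsilon_j$ and a real vector $a$, $\ \mathbb E|\sum_j a_j\epsilon_j|\ge|a|_2/\sqrt2$.*

(b) *(Grothendieck) For a real matrix $S$ and Euclidean vectors $u_i,v_j$ of length at most one, $\ |\sum_{i,j}S_{ij}\,u_i\cdot v_j|\le2\max_{s,t}s^TSt$, where $s,t$ range over sign vectors.*

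**Lemma 3.3:**

(a) *$\|A[U]\|\le\|A\|$, $\ \|Y[U]\|^\circ\le\|Y\|^\circ$, and $|Y|_\infty\le\|Y\|^\circ$.*

(b) *$s^TAt\le4\|A\|$ for all sign vectors $s,t$.*

(c) *If every edge in the support of $Y$ has an endpoint $i$ with $|Y_i|_2\le r$, then $\|Y\|^\circ\le6r$.*

(d) *$\rho(G,\mathcal S)\le2\max_{Y\in T(\mathcal S)}\|Y\|^\circ$.*

*Proof.* For (a), set the variables outside $U$ to zero and dualise; the last inequality follows by testing on single edges. For (b), use $s^TAt=2f_A(\frac{s+t}2)-2f_A(\frac{s-t}2)$. For (c), Cauchy–Schwarz, Theorem 3.2(a) and part (b) give

$$|\langle A,Y\rangle|\le r\sum_i|A_i|_2\le\sqrt2\,r\,\mathbb E_t|At|_1\le4\sqrt2\,r\|A\|.$$

For (d), apply Lemma 3.1 and note that $\max f_A-\min f_A\ge\|A\|$, since $f_A(0)=0$. $\square$

All our lower bounds use $G=K_{N,N}$. In that setting we instead regard vectors in $\mathbb R^E$ as $N\times N$ matrices. We write $\|\cdot\|_{\rm op}$ for the operator norm and $J$ for the all-ones matrix.

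**Lemma 3.4:** *Let $G=K_{N,N}$. Then $\sum_i|S_i|_2\le\sqrt2\|S\|$ for every $S$, and likewise for columns. If $\lambda>0$ and $|\langle S,Y\rangle|\le\lambda\|S\|$ for all $S\in\mathcal S$, then for every $A\neq0$,*

$$\rho(G,\mathcal S)\ge\frac{\langle A,Y\rangle}{\lambda N\|A\|_{\rm op}}.$$

*Proof.* Here $\max f_S=-\min f_S=\max_{s,t}s^TSt$, so Theorem 3.2(a) gives the first claim. The hypothesis says that $\pm Y/\lambda\in T(\mathcal S)$. The gap at $0$ is thus at least $2\langle A,Y\rangle/\lambda$, while the hull gap is $2\|A\|\le2N\|A\|_{\rm op}$. $\square$

The upper bounds in Sections 4.1 and 4.2 alternate between rounding coefficients and removing vertices.

**Lemma 3.5:** *Let $S\in\mathcal S$ be random, with independent entries, and supported inside a fixed set of $m$ vertices. Let $A=\mathbb ES$ and $v=\sum_{ij\in E}\operatorname{Var}S_{ij}$. Then every $Y\in T(\mathcal S)$ satisfies $|\langle A,Y\rangle|\le\|A\|+3\sqrt{mv}$.*

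*Proof.* We have $|\langle A,Y\rangle|\le\mathbb E\|S\|\le\|A\|+\mathbb E\|S-A\|$. By symmetrisation, multiplying the entries of $S-A$ by independent uniform signs decreases the last expectation by at most a factor 2. Given $S$, the resulting norm is the maximum of $2^m$ subgaussian variables with variance proxy $|S-A|_2^2$. Jensen's inequality now gives $\mathbb E\|S-A\|\le2\sqrt{2mv\ln2}\le3\sqrt{mv}$. $\square$

We combine Lemma 3.5 with a standard fact about support functions: a linear functional bounded by a sum of norms is a sum of functionals, each bounded by one of those norms.

**Lemma 3.6:** *Let $|Y|_\infty\le1$ and $|U|=m$. Suppose that $Y[U]=Z+F+H$, with all terms supported inside $U$, where $\|Z\|^\circ\le1$, $|F|_1\le\phi$ and $|H|_\infty\le\eta\le1$. For each $\tau>0$ there is $U'\subseteq U$ with $|U'|\le2\phi/\tau$ and*

$$\|Y[U]\|^\circ\le\|Y[U']\|^\circ+2+6\eta\sqrt m+12\sqrt\tau.$$

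*Proof.* Take $U'=\{i:|F_i|_1>\tau\}$. Since $|F|_\infty\le3$, each $i\notin U'$ has $|F_i|_2\le2\sqrt\tau$. By Lemma 3.3(a) and (c), the dual norms of $Z-Z[U']$, $H-H[U']$ and $F-F[U']$ are at most $2$, $6\eta\sqrt m$ and $12\sqrt\tau$, respectively. $\square$

## 4. Classes of Cuts with Restricted Coefficients

### 4.1. Sign Cuts

**Theorem 4.1.1:** $\rho_\pm(n)=\Theta(n^{1/4})$.

*Proof.* *Upper bound.* Fix $Y\in T(\mathcal S_\pm)$ and a set $U$ of size $m\ge1$. Any $A$ supported inside $U$ with $|A|_\infty\le1$ is the mean of independent signs on the edges inside $U$. Lemma 3.5 and homogeneity give, for all $A$ supported inside $U$,

$$|\langle A,Y\rangle|\le\|A\|+3m^{3/2}|A|_\infty .$$

Hence $Y[U]=Z+F$ with $\|Z\|^\circ\le1$ and $|F|_1\le3m^{3/2}$. Lemma 3.6 with $\eta=0$ and $\tau=12\sqrt m$ gives $|U'|\le m/2$ and $\|Y[U]\|^\circ\le\|Y[U']\|^\circ+44m^{1/4}$. Iterating from $U=V$ yields $\|Y\|^\circ=O(n^{1/4})$, and Lemma 3.3(d) applies.

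*Lower bound.* Let $q$ be a power of two, let $N=q^2+q+1$, and let $Y$ be the point–line incidence matrix of the projective plane over $\mathbb F_q$. A nonzero $S\in\mathcal S_\pm$ has entries $\pm1$ on a rectangle $I\times I'$ and vanishes elsewhere.

Let $d_j$ count the points of $I$ on line $j$. Two points determine one line, so $\sum_jd_j(d_j-1)\le|I|^2$. By Cauchy–Schwarz and Lemma 3.4,

$$|\langle S,Y\rangle|\le\sum_{j\in I'}d_j\le|I'|+|I|\sqrt{|I'|}\le|I'|\sqrt{|I|}+|I|\sqrt{|I'|}\le2\sqrt2\,\|S\|.$$

Take $A=Y-\frac{q+1}NJ$. The identity $YY^T=q\,\mathrm{Id}+J$ gives $\|A\|_{\rm op}=\sqrt q$, and $\langle A,Y\rangle=(q+1)q^2$. Lemma 3.4 yields $\rho_\pm(2N)=\Omega(\sqrt q)$. Finally, choose the largest such $q$ with $2N\le n$. $\square$

**Illustration 4.1.2:** Consider minimising this $f_A$ over the cube. The optimum is $-\|A\|$, whereas the bound from all sign cuts is at most $-cn^{1/4}\|A\|$ for an absolute constant $c>0$.

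Zero coefficients repair this instance. Round the entries of $A$ independently and without bias to $\{0,\pm1\}$. The total variance is at most $|A|_1\le2Nq$, so Lemma 3.5 bounds $|\langle A,\cdot\rangle|$ by $7N\sqrt q$ on $T(\mathcal S_1)$. Each row has $|A_i|_2^2\ge q/2$, so $\|A\|\ge N\sqrt q/2$ by Lemma 3.4. The ratio drops to at most 14. Lower bounds for the integer classes therefore need different instances.

### 4.2. Integer Cuts: Upper Bounds

**Theorem 4.2.1:** *There is an absolute constant $C$ such that, for all $n\ge16$ and $M\ge1$,*

$$\rho_M(n)\le C\left((\sqrt n/M)^{1/3}+\ln\ln n\right).$$

*If $0<\varepsilon\le1/2$ and $M\ge n^{1/2+\varepsilon}$, then $\rho_M(n)\le C\ln(1/\varepsilon)$.*

*Proof.* Fix $Y\in T(\mathcal S_M)$ and a set $U$ of size $m\ge1$. Let $A$ be supported inside $U$ with $|A|_\infty=M$. Round each entry independently and without bias to its floor or ceiling. The variance of entry $ij$ is at most $|A_{ij}|$. By Lemma 3.5 and the arithmetic–geometric mean inequality, for every $\eta\in(0,1]$,

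$$|\langle A,Y\rangle|\le\|A\|+3\sqrt{\frac{m|A|_1|A|_\infty}M}\le\|A\|+\eta|A|_1+\frac{3m}{\eta M}|A|_\infty .$$

Homogeneity extends this to all $A$ supported inside $U$. Thus Lemma 3.6 applies with $\phi=3m/(\eta M)$. We use two parameter choices.

1. With $\eta=(mM)^{-1/3}$ and $\tau=12/(\eta M)$, we obtain $|U'|\le m/2$ at an additive cost of $2+48(\sqrt m/M)^{1/3}$.
2. With $\eta=m^{-1/2}$ and $\tau=6$, we obtain $|U'|\le m^{3/2}/M$ at an additive cost of at most 38.

For the first claim we may assume $M\le n$, because $\rho_M$ is nonincreasing in $M$. Start with $U=V$ and use the first choice while $m>M^2/2$. These costs sum geometrically to $O((\sqrt n/M)^{1/3})$. Then use the second choice, which replaces $m/M^2$ by at most $(m/M^2)^{3/2}$. After $j$ such steps, $m\le M^2\,2^{-(3/2)^j}$. The set is therefore empty after $O(\ln\ln n)$ steps.

For the second claim, use only the second choice. Since $|U'|\le m^{3/2}n^{-1/2-\varepsilon}$, after $j$ steps we have $m\le n^{1+2\varepsilon-2\varepsilon(3/2)^j}$. This is less than one after $O(\ln(1/\varepsilon))$ steps.

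In both cases Lemma 3.3(d) completes the proof. $\square$

### 4.3. Integer Cuts: Lower Bounds

We seek a sparse point $Y$ that is close, entry by entry, to a point of small dual norm. Large rows of a cut gain little because $Y$ is sparse. Small rows have few nonzeros, by integrality, and so cannot distinguish $Y$ from the nearby point.

**Lemma 4.3.1:** *Let $G=K_{N,N}$, $Y=Z+H$ and $2<p\le\infty$. Suppose that $|Y_i|_1\le b$ and $|H_i|_p\le\delta$ for every row $i$. Then, for all $\sigma>0$ and $S\in\mathcal S_M$,*

$$|\langle S,Y\rangle|\le\left(\|Z\|^\circ+\sqrt2\,\delta\sigma^{1-2/p}+\sqrt2\,Mb/\sigma\right)\|S\|.$$

*Proof.* Let $S'$ retain the rows with $|S_i|_2\le\sigma$. Lemma 3.3(a) gives $|\langle S',Z\rangle|\le\|Z\|^\circ\|S\|$.

Let $p'$ be conjugate to $p$. Every integer $s$ satisfies $|s|^{p'}\le s^2$, so for a retained row

$$|S_i\cdot H_i|\le\delta|S_i|_{p'}\le\delta|S_i|_2^{2-2/p}\le\delta\sigma^{1-2/p}|S_i|_2 .$$

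For any other row, $|S_i\cdot Y_i|\le Mb\le(Mb/\sigma)|S_i|_2$. Sum over the rows and apply Lemma 3.4. $\square$

The first application is explicit.

**Theorem 4.3.2:** *There is an absolute constant $c>0$ with $\rho_M(n)\ge c\,n^{1/9}/\sqrt M$ for all $n\ge2$ and $M\ge1$.*

*Proof.* Let $q$ be a power of two and let $X=\bigwedge^2\mathbb F_q^4$, a space with $q^6$ elements. For subspaces $P,\Pi\subseteq\mathbb F_q^4$ of dimensions one and three, set

$$L_P=P\wedge\mathbb F_q^4,\qquad L_\Pi=\textstyle\bigwedge^2\Pi .$$

Both have $q^3$ elements. Choose a basis in which $P=\langle e_1\rangle$ and $\Pi$ is either $\langle e_2,e_3,e_4\rangle$ or $\langle e_1,e_2,e_3\rangle$. This shows that $|L_P\cap L_\Pi|$ equals $1$ if $P\not\subset\Pi$ and $q^2$ if $P\subset\Pi$.

For each of these subgroups $L$, extend every additive character of $L$ to a character $\chi:X\to\{\pm1\}$. The functions $q^{-3/2}\chi\mathbf 1_C$, with $C$ ranging over the cosets of $L$, form an orthonormal basis of $\mathbb R^X$. Let $O_P$ and $O_\Pi$ be the orthogonal matrices having these bases as rows.

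An entry of $O_PO_\Pi^T$ is $q^{-3}$ times a character sum over either the empty set or a coset of $L_P\cap L_\Pi$. Consequently:

- If $P\not\subset\Pi$, all entries have magnitude at most $q^{-3}$.
- If $P\subset\Pi$, all entries lie in $\{0,\pm1/q\}$. Each row is a unit vector, so its $\ell_1$ norm is $q$.

There are $\nu=q^3+q^2+q+1$ subspaces of each kind, and each is incident with $d=q^2+q+1$ of the other kind. Put $N=\nu q^6$. Let $Z$ be the $N\times N$ matrix with blocks $O_PO_\Pi^T$, and let $Y$ retain only the blocks with $P\subset\Pi$.

The entries of $Z$ are inner products of unit vectors, so $\|Z\|^\circ\le2$ by Theorem 3.2(b). Apply Lemma 4.3.1 with $p=\infty$, $\delta=q^{-3}$, $b=2q^3\ge qd$ and $\sigma=q^3\sqrt M$. This gives $|\langle S,Y\rangle|\le7\sqrt M\|S\|$ on $\mathcal S_M$.

The incidence matrix $B$ of the pairs $P\subset\Pi$ satisfies $BB^T=q^2\,\mathrm{Id}+(q+1)J$. Hence $B'=B-(d/\nu)J$ has operator norm $q$. Define

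$$A=\operatorname{diag}(O_P)\,(B'\otimes\mathrm{Id})\,\operatorname{diag}(O_\Pi)^T.$$

Then $\|A\|_{\rm op}=q$ and $\langle A,Y\rangle=Nd(1-d/\nu)\ge Nq^2/2$. Lemma 3.4 gives $\rho_M(2N)\ge q/(14\sqrt M)$. Since $2N\le4q^9$, the theorem follows by choosing the largest admissible $q$. Small $n$ are covered by $\rho_M(n)\ge1$. $\square$

The second application reaches the exponent $1/2$ of Theorem 4.2.1.

**Theorem 4.3.3:** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that $\rho_M(n)\ge n^{c_\varepsilon}$ for all sufficiently large $n$ and all $1\le M\le n^{1/2-\varepsilon}$.*

*Proof.* Fix an integer $\ell>1/(2\varepsilon)$, and set $\kappa=11^\ell$ and $\beta=2\exp(32\kappa^2)$. Choose $t$ so that $1/t$ is a power of two and $8\kappa\beta^2\sqrt t\le1$. Put $\alpha=\kappa/\sqrt t$ and $m=8\alpha^2$; then $m$ is an integer. These constants depend only on $\varepsilon$. For an integer $k\ge1$, let

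$$a=\alpha^k,\qquad D=\ell k,\qquad N=t^{-2\ell k}.$$

*Step 1: a sparse function and its approximation.* Divide the coordinates of $\mathbb F_2^{mk}$ into $k$ blocks of length $m$. For a function $g$ on this space, write $\hat g(\xi)=\sum_xg(x)(-1)^{\xi\cdot x}$ and $\|\hat g\|_{L^p}=(\mathbb E_\xi|\hat g(\xi)|^p)^{1/p}$, with $\xi$ uniform. Put $\epsilon_i=(-1)^{\xi_i}$.

Let $y$ be the indicator of the vectors with exactly one nonzero in each block. Then $\hat y$ is a product of $k$ independent sums of $m$ signs. Theorem 3.2(a) and the fourth moment give

$$|y|_1=m^k=(8\alpha)^ka,\qquad \|\hat y\|_{L^1}\ge(m/2)^{k/2}=2^ka,\qquad \|\hat y\|_{L^4}\le(3m^2)^{k/4}\le4^ka.\tag{3}$$

Let $|x|$ denote Hamming weight. For $\theta\in[t,2t]$, set $g_\theta(x)=\theta^{(|x|-k)/2}$ if every block has odd weight, and $g_\theta(x)=0$ otherwise. Its transform is the product over the blocks of

$$\frac{\prod_i(1+\sqrt\theta\,\epsilon_i)-\prod_i(1-\sqrt\theta\,\epsilon_i)}{2\sqrt\theta}.$$

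Each factor $1\pm\sqrt\theta\,\epsilon_i$ is nonnegative, has mean one, and has fourth moment $1+6\theta+\theta^2\le e^{16t}$. As $tm=8\kappa^2$, we obtain

$$\|\hat g_\theta\|_{L^1}\le t^{-k/2},\qquad\|\hat g_\theta\|_{L^4}\le t^{-k/2}e^{32\kappa^2k}.$$

Take the nodes $\theta_j=t(1+j/D)$ for $0\le j\le D$. The Lagrange weights $c_j=\prod_{i\ne j}(D+i)/(i-j)$ satisfy $\sum_jc_jp(\theta_j)=p(0)$ for every polynomial $p$ of degree at most $D$. Moreover,

$$\sum_j|c_j|\le\sum_j\frac{(2D)^D}{j!(D-j)!}\le(4e)^D\le\kappa^k.$$

Set $z=\sum_jc_jg_{\theta_j}$ and $h=y-z$. Then $h(x)=0$ for $|x|\le k+2D$. Elsewhere, $|h(x)|\le\kappa^k(2t)^D\le\beta^kN^{-1/2}$. Using (3) and $|h|_2=\|\hat h\|_{L^2}\le\|\hat h\|_{L^4}$, we conclude that

$$\|\hat z\|_{L^1}\le a,\qquad\|\hat h\|_{L^4}\le a\beta^k,\qquad|h|_4^4\le|h|_\infty^2|h|_2^2\le a^4\beta^{4k}/N.\tag{4}$$

*Step 2: passing to $2N$ variables.* Let $\Gamma=\mathbb F_2^{\log_2N}$, and let $\pi:\Gamma\to\mathbb F_2^{mk}$ be a uniformly random linear map. For $\gamma\in\Gamma$, let $X_\gamma$ be the matrix with entries $(-1)^{\gamma\cdot(u+v)}$, where $u,v\in\Gamma$. The matrices $X_\gamma/N$ are mutually orthogonal rank-one projections, and $\|X_\gamma\|^\circ\le1$. Define

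$$Y=\frac1N\sum_\gamma\hat y(\pi\gamma)X_\gamma,\qquad H=\frac1N\sum_{\gamma\ne0}\hat h(\pi\gamma)X_\gamma,\qquad Z=Y-H.$$

The entry $Y_{uv}$ is the sum of $y(x)$ over all $x$ with $\pi^Tx=u+v$. Every row of $Y$ thus has $\ell_1$ norm $b=m^k$. Since $\pi\gamma$ is uniform for $\gamma\ne0$, and $(8\alpha)^k\le t^{-k}\le N$,

$$\mathbb E\|Z\|^\circ\le m^k/N+\|\hat z\|_{L^1}\le2a.\tag{5}$$

All rows of $H$ have the same $\ell_4$ norm $\delta$, where

$$\delta^4=N^{-3}\sum_{\substack{\gamma_1+\dots+\gamma_4=0\\ \gamma_1,\dots,\gamma_4\ne0}}\ \prod_{i=1}^4\hat h(\pi\gamma_i).$$

At most $3N^2$ quadruples contain a repetition. By Hölder's inequality, each of their terms has expectation at most $\|\hat h\|_{L^4}^4$. In any other quadruple, $\gamma_1,\gamma_2,\gamma_3$ are linearly independent. Their images are then independent and uniform, and the expectation of the term is $\sum_xh(x)^4$. There are at most $N^3$ such quadruples, so (4) gives

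$$\mathbb E\delta\le(\mathbb E\delta^4)^{1/4}\le\sqrt2\,a\beta^kN^{-1/4}.\tag{6}$$

*Step 3: the gap.* Suppose that $M\le\sqrt N\,t^k=N^{1/2-1/(2\ell)}$, and take $\sigma=\sqrt N\beta^{-2k}$. Then $Mb/\sigma\le(8\kappa\beta^2\sqrt t)^ka\le a$. Lemma 4.3.1 with $p=4$ gives $|\langle S,Y\rangle|\le\lambda\|S\|$ on $\mathcal S_M$, where

$$\lambda=\|Z\|^\circ+\sqrt2\,\delta\sqrt\sigma+\sqrt2\,a.$$

By (5) and (6), $\mathbb E\lambda\le6a$.

Let $A=N^{-1}\sum_\gamma\operatorname{sign}(\hat y(\pi\gamma))X_\gamma$. Then $\|A\|_{\rm op}=1$, and (3) gives

$$\mathbb E\langle A,Y\rangle=\mathbb E\sum_\gamma|\hat y(\pi\gamma)|\ge N2^ka.$$

Some $\pi$ therefore satisfies $\langle A,Y\rangle\ge(2^k/6)N\lambda$, and Lemma 3.4 yields $\rho_M(2N)\ge2^k/6$.

Given $n$, take the largest $k$ with $2N\le n$, so that $N\ge nt^{2\ell}/2$. Because $1/(2\ell)<\varepsilon$, the hypothesis $M\le n^{1/2-\varepsilon}$ implies the condition of Step 3 for large $n$. Finally, $2^k$ is a fixed positive power of $N$. $\square$

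### 4.4. Sign Cuts after Adding the Missing Products

Giving every product an auxiliary variable replaces $G$ by $K_n$ and leaves $f_A$ unchanged. The sign class then contains the clique patterns $S_{ij}=v_iv_j$ with $v\in\{\pm1\}^U$. At a sign vector $s$, we have $2f_S(s)=(\sum_{i\in U}v_is_i)^2-|U|$. Hence every $Y\in T(\mathcal S_\pm)$ satisfies

$$v^TY[U]v\ge-|U|\qquad\forall U\subseteq V,\ v\in[-1,1]^U,\tag{7}$$

where multilinearity extends the inequality from sign vectors to the cube. We use no other cuts. Write $\|\cdot\|_{\rm tr}$ for the sum of the singular values.

**Lemma 4.4.1:** *If $Y$ satisfies (7), then $\|Y[U]\|_{\rm tr}\le8|U|$ for all $U$.*

*Proof.* Regard $Y[U]$ as a $U\times U$ matrix and let $r=\|Y[U]\|_{\rm tr}$. Its trace is zero, so its positive and negative eigenvalues sum to $r/2$ and $-r/2$. Let $P$ project onto the negative eigenspaces. Write $P_{ij}=d_id_jC_{ij}$, where $d_i=\sqrt{P_{ii}}\le1$ and $C$ is a correlation matrix.

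Take $g\sim\mathcal N(0,C)$ and $v_i=d_i\operatorname{sign}g_i$, so that $\mathbb Ev_iv_j=\frac2\pi d_id_j\arcsin C_{ij}$. The Taylor coefficients of the arcsine are nonnegative and sum to $\pi/2$. Therefore

$$\mathbb Evv^T=\tfrac2\pi P+\left(1-\tfrac2\pi\right)P\circ C',$$

where $\circ$ is the entrywise product and $C'$ is a convex combination of entrywise powers of $C$. By the Schur product theorem, $C'$ is a correlation matrix, and both $P\circ C'$ and $\mathrm{Id}-P\circ C'=(\mathrm{Id}-P)\circ C'$ are positive semidefinite. Taking expectations in (7) gives

$$-|U|\le-\tfrac2\pi\cdot\tfrac r2+\left(1-\tfrac2\pi\right)\tfrac r2,$$

and so $r\le8|U|$. $\square$

**Lemma 4.4.2:** *Let $Y$ satisfy (7), and let $U\subseteq V$ be nonempty. There are a set $U'\subseteq V$ with $|U'|\le|U|/2$ and vectors $u_i,v_j$ of squared length at most $1025$ such that $Y_{ij}=u_i\cdot v_j$ for all $i\in V\setminus U'$ and $j\in U\setminus U'$.*

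*Proof.* Let $m=|U|$, and let $y_i\in\mathbb R^U$ be row $i$ restricted to $U$. For $I\subseteq V$, put

$$Q_I=\mathrm{Id}+\sum_{i\in I}y_iy_i^T,\qquad\Phi(I)=\operatorname{tr}Q_I^{1/2}.$$

The rows $y_i$, $i\in I$, form a submatrix of $Y[I\cup U]$. Lemma 4.4.1 thus gives $\Phi(I)\le m+8(m+|I|)$. Choose $I$ to maximise $\Phi(I)-16|I|$. Comparison with the empty set yields $|I|\le m$, and hence $\Phi(I)\le17m$.

Set $Q=Q_I$, $u_i=Q^{-1/4}y_i$ and $v_j=Q^{1/4}e_j$. Then $u_i\cdot v_j=Y_{ij}$, and

$$\sum_{j\in U}|v_j|_2^2\le17m,\qquad\sum_{i\in I}|u_i|_2^2=\operatorname{tr}\left(Q^{-1/2}(Q-\mathrm{Id})\right)\le17m.\tag{8}$$

Now let $i\notin I$, $\zeta=|u_i|_2^2$ and $Q'=Q+y_iy_i^T$. Since $Q\succeq\mathrm{Id}$, we have $y_i^TQ^{-1}y_i\le\zeta$, and so $Q'\preceq(1+\zeta)Q$. Maximality of $I$, concavity of $Q\mapsto\operatorname{tr}Q^{1/2}$ and operator monotonicity of the square root give, in turn,

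$$16\ge\operatorname{tr}(Q')^{1/2}-\operatorname{tr}Q^{1/2}\ge\tfrac12\,y_i^T(Q')^{-1/2}y_i\ge\frac\zeta{2\sqrt{1+\zeta}}.$$

Thus $\zeta\le1025$. Let $U'$ contain every index whose vector $u_i$ or $v_j$ has squared length above $1025$. By (8), $|U'|\le34m/1025\le m/2$. $\square$

**Theorem 4.4.3:** *$\rho(K_n,\mathcal S_\pm)=O(\sqrt{\log n})$. In particular, this ratio is achieved for every bilinear function on the cube once all products have auxiliary variables.*

*Proof.* Let $Y\in T(\mathcal S_\pm)$. Starting with $U_0=V$, apply Lemma 4.4.2 to $U_t$ to obtain $U_{t+1}$ and vectors $u_i^{(t)},v_j^{(t)}$. The empty set is reached after $r\le1+\log_2n$ steps. Let $t(i)$ be the last $t$ with $i\in U_t$.

If $t(i)\le t(j)=t$, then $i\notin U_{t+1}$ and $j\in U_t\setminus U_{t+1}$, so $Y_{ij}=u_i^{(t)}\cdot v_j^{(t)}$. Define vectors in the direct sum of the $r$ spaces:

- $\tilde v_j$ has component $v_j^{(t(j))}$ in position $t(j)$, and zero elsewhere.
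- $\tilde u_i$ has component $u_i^{(t)}$ for $t>t(i)$, component $\frac12u_i^{(t)}$ for $t=t(i)$, and zero elsewhere.

Then $Y_{ij}=\tilde u_i\cdot\tilde v_j+\tilde u_j\cdot\tilde v_i$, with $|\tilde u_i|_2^2\le1025r$ and $|\tilde v_j|_2^2\le1025$. By Theorem 3.2(b) and Lemma 3.3(b),

$$\langle A,Y\rangle=\sum_{i,j}A_{ij}\,\tilde u_i\cdot\tilde v_j\le8200\sqrt r\,\|A\|.$$

Lemma 3.3(d) finishes the proof. $\square$

### 4.5. Comparison of the Cut Classes

Table 1 collects the bounds. The upper bounds describe entire closures; we make no claim about efficient separation.

**Table 1.** Worst-case ratio (2) for bilinear functions of $n$ variables on a cube, with $\varepsilon\in(0,1/2)$ fixed.

| Cut class | Products available | Ratio | Source |
|---|---|---|---|
| McCormick | those in the model | $\Theta(n^{1/2})$ | [5] |
| Signs | those in the model | $\Theta(n^{1/4})$ | Theorem 4.1.1 |
| Integers, $M=1$ | those in the model | $\Omega(n^{1/9})$ and $O(n^{1/6})$ | Theorems 4.3.2, 4.2.1 |
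| Integers, $M\le n^{1/2-\varepsilon}$ | those in the model | at least $n^{c_\varepsilon}$ for large $n$ | Theorem 4.3.3 |
| Integers, $M\ge\sqrt n$ | those in the model | $O(\log\log n)$ | Theorem 4.2.1 |
| Integers, $M\ge n^{1/2+\varepsilon}$ | those in the model | $O(\log(1/\varepsilon))$ | Theorem 4.2.1 |
| Signs | all | $O(\sqrt{\log n})$ | Theorem 4.4.3 |

## 5. Conclusion

For bilinear functions on a cube, sign cuts on the existing products reduce the worst-case ratio of largest gaps from $\Theta(n^{1/2})$ to $\Theta(n^{1/4})$. No increase in cut dimension and no choice of signs improves that order. With integer coefficients bounded by a power of $n$, the transition from polynomial to bounded ratio occurs at exponent $1/2$. Adding the missing products instead brings the ratio of sign cuts down to $O(\sqrt{\log n})$.

Two questions remain open. We have not determined the exponent of $\rho_1(n)$ between $1/9$ and $1/6$, and we have not proved that the ratio in Theorem 4.4.3 must grow with $n$.
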